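# A Test-Time Lower Bound for Dual-Form Confidence Machines in Low-Noise Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $l$ training examples, the Inductive Confidence Machine for kernel Ridge Regression consults $O(l)$ stored numbers per test example, while its transductive counterpart consults of order $l^2$. We prove that at low noise no method combines the speed of the first with the tightness of the second in all dimensions, provided it sees the test object only through its kernel values with itself and the training objects, as both of them do. Fix the RBF or a polynomial kernel, a confidence level of at least 90%, and $\gamma\in(0,1/4)$, and let the noise variance be $a\le l^{-1/\gamma}$. We construct problems with $O(l)$ attributes on which the transductive regions have median width $O(a^{1/2})$. A valid machine that attains even $a^{1/4+\gamma}$ on all of them, using $O(l^2)$ memory cells of $O(\log(1/a))$ bits, must read $\Omega(l\min\{l,\log(1/a)\})$ cells per test example. For $a\le l^{-l}$ the bound is $\Omega(l^2)$ with any polynomial number of such cells, and this is optimal. Training time is unlimited, and no complexity-theoretic assumption is used.

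## 1 Introduction

A bare prediction of kernel Ridge Regression (RR) is a linear combination of $l$ kernel values. Attaching a predictive region to it can be much more expensive. The Transductive Confidence Machine (TCM) of Nouretdinov, Melluish, and Vovk (2001) multiplies the vector of kernel values by an $l\times l$ matrix for each test example, even when all matrix inversions are done beforehand.

Papadopoulos, Proedrou, Vovk, and Gammerman (2002) removed this overhead with the Inductive Confidence Machine (ICM), now also called split conformal prediction. They measured tightness by the median width of the regions and found the loss against TCM small in their experiments. They also tightened the regions by dividing the residuals by an estimate of their size, obtained from a second kernel expansion. It is natural to ask whether a better estimate of this kind, or a different way of organising the results of training, could always recover the tightness of TCM at the cost of ICM.

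We show that this is impossible for machines in *dual form*, which see the test object only through its kernel values with itself and the training objects. We allow unlimited computation, both in training and at test time, and charge only for reading the stored results of training.

Suppose these results occupy $M$ cells of $w$ bits, of which $T$ are read per test example. Fix the RBF or a polynomial kernel, a significance level $\delta\le0.1$, and $\gamma\in(0,1/4)$. Let the noise variance be $a\le l^{-1/\gamma}$, and put $L=\ln(1/a)$. We give problems in dimension $O(l)$ on which TCM has median width $O(a^{1/2})$. A valid dual-form machine can have median width at most $a^{1/4+\gamma}$ on all of them only if

$$
T\ \ge\ c\,\min\left\{\frac{lL}{\ln\bigl(2+Mw/(l^2L)\bigr)},\ \frac{l^2L}{w}\right\}. \tag{1}
$$

For small $\gamma$, a faster machine therefore loses almost half of the digits of the label that TCM can certify. This happens although the data come from the Gaussian model in which RR is the Bayes predictor.

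Section 2 defines the machines and their cost. Section 3 shows what can be achieved with $O(l^2)$ reads. Section 4 contains the main technical step, and Section 5 constructs the problems and proves (1). We first describe the related work.

The literature on the efficiency of ICM mostly concerns the statistical cost of reserving examples for calibration (e.g., Das et al., 2026). On the computational side there are exact accelerations of TCM (Cherubin, Chatzikokolakis, & Jaggi, 2021) and fast approximations to the Bayesian predictive variance (Pleiss et al., 2018). The kernel lower bounds of Cesa-Bianchi, Mansour, and Shamir (2015) and Fernandez, Woodruff, and Yasuda (2019) count kernel evaluations during training, which are free here. Andoni et al. (2016) bound the *size* of a summary from which a quadratic form can be estimated. Such bounds say nothing about time once the memory can hold the whole matrix, which is the case that concerns us.

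The closest results are in the cell-probe model of Yao (1981), which is also our model of cost. Clifford, Grønlund, and Larsen (2015) proved the bound (1), with $L=\log|\mathbb F|$, for exact multiplication of a stored matrix by a vector over a finite field $\mathbb F$. They note that this is the limit of the known techniques. Chattopadhyay et al. (2018) and Natarajan Ramamoorthy and Rashtchian (2020) proved related bounds for bilinear forms over $\mathbb F_2$.

These results do not apply to a confidence machine, which is not required to compute any particular quantity. In our construction it is handed the value of a real bilinear form up to a tiny error, and need only guess, with a constant advantage, whether the error is present. We show that this is still hard.

The proof combines cell sampling (Panigrahy, Talwar, & Wieder, 2010; Larsen, 2012) with the Fourier method for showing that most projections of a measure are smooth (Kaufman, 1968; Peres & Schlag, 2000). The new step is a decomposition in which only the high frequencies pay the exponential price of sampling. To reach the RBF kernel we expand it near the origin, as Musco and Woodruff (2017) did for a different lower bound.

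## 2 Confidence Machines and Their Cost

The kernel is either $K(x,\tilde x)=e^{-\|x-\tilde x\|^2/2}$ or $K(x,\tilde x)=(1+x\cdot\tilde x)^d$ for a fixed integer $d\ge1$. Both have the form

$$
K(x,\tilde x)=\rho(x)\rho(\tilde x)F(x\cdot\tilde x),\qquad F(s)=\sum_{r\ge0}c_rs^r,
$$

where $c_r\ge0$, $c_1\ge1$, and $\rho(x)$ is $e^{-\|x\|^2/2}$ or $1$. We fix $\delta\in(0,0.1]$ and $\gamma\in(0,1/4)$, and assume throughout that

$$
0<a\le l^{-1/\gamma},\qquad L:=\ln(1/a).
$$

Constants, including the threshold implied by "$l$ is large", depend only on $K$, $\delta$ and $\gamma$.

A *problem* is a distribution $\mu$ on the unit ball of some $\mathbb R^n$. The objects $x_1,\dots,x_{l+1}$ are drawn independently from $\mu$, the last being the test object. The label $y_i$ is $f(x_i)$ plus independent $\mathcal N(0,a)$ noise, where

$$
f(x)=\rho(x)\sum_{r\ge0}\sqrt{c_r}\,\langle\theta_r,x^{\otimes r}\rangle \tag{2}
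$$

and the tensors $\theta_r$ have independent standard Gaussian entries. Thus $f$ is a Gaussian process with covariance $K$, and the examples are i.i.d. given $f$.

Let $G_m$ be the Gram matrix of $x_1,\dots,x_m$, and let $\kappa_m(x)=(K(x,x_i))_{i\le m}$. Given the objects and the first $m$ labels, the label of a further object $x$ is Gaussian. Its mean is the RR prediction with ridge parameter $a$, and its variance is

$$
v_m(x)=a+K(x,x)-\kappa_m(x)^\top(G_m+aI)^{-1}\kappa_m(x)\ \ge\ a.
$$

We use two standard facts about Gaussian vectors. Conditioning on more coordinates does not increase a variance. The $i$th diagonal entry of the inverse covariance matrix is the reciprocal of the variance of coordinate $i$ given all the others.

We call a problem *easy* if

$$
\mathbf P\{v_{\lceil l/2\rceil}(x_{l+1})\le2a\}\ge0.6 .
$$

In an easy problem, half of the training set already predicts most labels almost to the noise level.

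Let $M,w,T$ be positive integers with $T\le M$. An *$(M,w,T)$-machine* consists of two measurable procedures. Both may depend on $K,l,n,a,\delta$ and on a shared random seed.

- The *induction step* receives the training set and writes a table of $M$ cells, each of $w$ bits.
- The *deduction step* receives the exact real numbers $K(x_{l+1},x_i)$, $i=1,\dots,l+1$. It reads at most $T$ cells, choosing each in the light of what it has seen, and outputs a predictive region in $\mathbb R$.

The machine is *valid* if, under every i.i.d. distribution of the examples, its region misses $y_{l+1}$ with probability at most $\delta$. The *width* of a region is its Lebesgue measure. The *median width* on a problem is at most $W$ if the width is at most $W$ with probability at least $1/2$, the probability being over $f$, the examples and the seed.

Both versions of ICM in Papadopoulos et al. (2002), implemented with $w$-bit numbers, are $(2l,w,2l)$-machines. A larger table can hold the rounded Gram matrix, its inverse, or any search structure built from them. So the model also includes finite-precision implementations of TCM and methods that run an iterative solver for each test example.

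## 3 Tight Regions at Quadratic Cost

This section uses routine arguments to set the benchmark. For each postulated test label, TCM fits RR to all $l+1$ examples and takes the absolute residuals as strangeness values $\alpha_i$. It retains the label if the p-value $\#\{i:\alpha_i\ge\alpha_{l+1}\}/(l+1)$ exceeds $\delta$. Put $\lambda=10/\sqrt\delta$.

**Proposition 1.** *For large $l$, TCM with ridge parameter $a$ has median width at most $16\lambda\sqrt a$ on every easy problem.*

*Proof.* The residuals are obtained by applying $\Pi=a(G_{l+1}+aI)^{-1}$ to the labels, and $0\preceq\Pi\preceq I$. Given the objects, the residual vector $e$ for the true labels has mean zero and covariance $a\Pi$. Hence $\mathbf Ee_i^2\le a$. Also $\Pi_{l+1,l+1}=a/v_l(x_{l+1})$.

By easiness and Markov's inequality, the following all hold with probability at least $0.6-0.001-0.02>1/2$:

$$
\Pi_{l+1,l+1}\ge\tfrac12,\qquad |e_{l+1}|\le\lambda\sqrt a,\qquad \#\{i\le l:|e_i|>\lambda\sqrt a\}\le\delta l/2 .
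$$

The last column of $\Pi$ has norm at most 1, so at most 15 of its entries exceed $1/4$ in absolute value.

Postulate the label $y_{l+1}+\zeta$ with $|\zeta|>8\lambda\sqrt a$. For all but at most $15+\delta l/2$ indices $i\le l$,

$$
\alpha_i\le\lambda\sqrt a+|\zeta|/4<|\zeta|/2-\lambda\sqrt a\le\alpha_{l+1}.
$$

The p-value is then at most $(16+\delta l/2)/(l+1)\le\delta$, and the label is excluded. □

The same order of width is attained by an ICM normalised by the predictive standard deviation. This normalisation is well known; we check the precision that it needs.

**Proposition 2.** *For large $l$, there is a valid $(l^2,O(L),l^2)$-machine with median width $O(\sqrt a)$ on every easy problem.*

*Proof.* Use $m=\lceil l/2\rceil$ examples as the proper training set and $k=l-m$ for calibration. Let $B=(G_m+aI)^{-1}$ and $\beta=B(y_1,\dots,y_m)^\top$. Clip their entries to $[-a^{-2},a^{-2}]$, round them to multiples of $a^4$, and store the results $\tilde B,\tilde\beta$. Each entry takes $O(L)$ bits. Use the strangeness measure

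$$
\frac{|y-\tilde\beta\cdot\kappa_m(x)|}{\sigma(x)},\qquad
\sigma(x)^2=\max\bigl\{a,\ 2a+K(x,x)-\kappa_m(x)^\top\tilde B\kappa_m(x)\bigr\}.
$$

ICM retains the labels whose strangeness is at most the $\lfloor\delta(k+1)\rfloor$th largest calibration value. Store this threshold rounded up to an integer, or as $\infty$ if it exceeds $l$. This can only enlarge the region. The machine is valid because the $k+1$ strangeness values are i.i.d. given the proper training set (Papadopoulos et al., 2002, Proposition 1).

Now consider an easy problem. The entries of $B$ are at most $1/a$ in absolute value, and $\beta\sim\mathcal N(0,B)$ given the objects. So clipping occurs with probability at most $ma^3\le a^2$. Since $|K|\le F(1)$ on the unit ball, rounding changes the prediction and the quadratic form by at most $a$ each. In particular $v_m\le\sigma^2\le v_m+2a$.

Unless clipping occurs, each calibration value is thus at most $|Z_i|+1$, where $Z_i$ is standard Gaussian. With probability at least $0.98$, at most $\delta k/2$ of the $|Z_i|$ exceed $\lambda$, and then the stored threshold is at most $\lambda+2$. The width is therefore at most $4(\lambda+2)\sqrt a$ with probability at least $0.58-a^2>1/2$. □

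## 4 Detecting a Small Shift in a Bilinear Form

Let $b=3q$, where $q\ge2$ is an integer, and let $\mathcal G$ be the standard Gaussian measure on $b\times b$ matrices. Consider a random matrix $S$, side information $Y$, and a random table of $M$ cells of $w$ bits. Their joint distribution is arbitrary, subject to

$$
\|S\|\le3\sqrt b,\qquad \mathbf E\,\mathrm{KL}\bigl(\mathrm{law}(S\mid Y)\,\|\,\mathcal G\bigr)\le J. \tag{3}
$$

Here $\|S\|$ is the operator norm, and KL is relative entropy in natural units.

Let $g,h\sim\mathcal N(0,I_b)$ be independent of each other and of $(S,Y,\text{table})$. A *tester* receives $Y,g,h$ and a real number $z$, reads at most $T$ cells adaptively, and accepts or rejects. Write $A(\Delta)$ for its probability of accepting when $z=g^\top Sh+\Delta$.

**Proposition 3.** *There is an absolute constant $C_0$ such that, for every tester, all $\Delta,R>0$, and every integer $N$ with $T\le N\le M$,*

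$$
A(0)-A(\Delta)\le0.02+C_0R\Delta+16\sqrt b\left(\frac{eM}{N}\right)^{T}\exp\left(\frac{wN+100(J+1)}{2q}\right)R^{-(q-1)/2}. \tag{4}
$$

*Proof.* We may assume that the tester always reads exactly $T$ distinct cells.

*Step 1: truncation.* Let $p_Y$ be the density of $S$ given $Y$ with respect to $\mathcal G$, and put $H=100(J+1)$. Since $-p\ln p\le1$, condition (3) gives $\mathbf E\max\{\ln p_Y(S),0\}\le J+1$. So the event $\mathcal E=\{p_Y(S)\le e^H\}$ has probability at least $0.99$.

Further, $\mathbf E(g^\top Sh)^2=\mathbf E\|S\|_F^2\le9b^2$, so $\mathbf P\{|g^\top Sh|>30b\}\le0.01$. Modify the tester to reject whenever $|z|>30b$. Let $A'(\Delta)$ be the probability that $\mathcal E$ holds and the modified tester accepts. Then

$$
A(0)-A(\Delta)\le0.02+A'(0)-A'(\Delta).
$$

From now on we condition on $Y$. All bounds will be uniform in its value.

*Step 2: sampling cells.* Let $U$ be an independent, uniformly random set of $N$ cells. It contains any given $T$ cells with probability

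$$
\pi_0=\binom NT\Big/\binom MT\ge\left(\frac N{eM}\right)^T .
$$

For each set $U$ and each of its $2^{wN}$ possible contents $s$, define

$$
\nu(\cdot)=\mathbf P\{S\in\cdot,\ \mathcal E\},\qquad
\nu_{U,s}(\cdot)=\mathbf P\{S\in\cdot,\ \mathcal E,\ \text{the cells of }U\text{ contain }s\}.
$$

Then $\sum_s\nu_{U,s}=\nu\le e^H\mathcal G$.

Let $\mathrm{in}_{U,s}(g,h,z)$ be the indicator that the tester, answered according to $s$, never asks for a cell outside $U$. Let $\mathrm{acc}_{U,s}\le\mathrm{in}_{U,s}$ indicate that it also accepts. For any fixed table and input, the cells read lie in $U$ with probability exactly $\pi_0$. Hence, for every $(g,h,z)$,

$$
\mathbf E_U\sum_s\mathrm{in}_{U,s}(g,h,z)\,\nu_{U,s}=\pi_0\,\nu. \tag{5}
$$

For $g,h\ne0$, let $\varphi_{U,s}$ be the density of the image of $\nu_{U,s}$ under $S\mapsto g^\top Sh$. It is at most $e^H$ times a Gaussian density, so it is square integrable. The observation that gave (5) also gives

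$$
A'(0)-A'(\Delta)=\frac1{\pi_0}\mathbf E_{U,g,h}\sum_s\int\mathrm{acc}_{U,s}(g,h,z)\bigl(\varphi_{U,s}(z)-\varphi_{U,s}(z-\Delta)\bigr)\,dz. \tag{6}
$$

Fix a real Schwartz function $\psi$ whose transform $\hat\psi(\xi)=\int e^{i\xi z}\psi(z)\,dz$ takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $\psi_R(z)=R\psi(Rz)$ and write

$$
\varphi_{U,s}=\varphi_{U,s}*\psi_R+\varphi^\sharp_{U,s}.
$$

We bound the contributions of the two terms to (6) separately.

*Step 3: low frequencies.* Let $\omega(z)=\psi_R(z)-\psi_R(z-\Delta)$. The first term contributes at most

$$
\frac1{\pi_0}\mathbf E_{g,h}\int\mathbf E_U\sum_s\mathrm{in}_{U,s}(g,h,z)\int|\omega(z-g^\top Sh)|\,\nu_{U,s}(dS)\,dz .
$$

By (5) the factor $1/\pi_0$ cancels, and the expression is at most $\|\omega\|_1\le R\Delta\|\psi'\|_1$. We take $C_0=\|\psi'\|_1$.

*Step 4: high frequencies.* For any $b\times b$ matrix $D$, integrating first over $h$ and then over $g$ gives

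$$
\mathbf Ee^{i\xi g^\top Dh}=\mathbf Ee^{-\xi^2\|D^\top g\|^2/2}=\det(I+\xi^2D^\top D)^{-1/2}.
$$

Let $D_1$ consist of the first $q$ rows of $D$, and put $V(D)=\det(D_1D_1^\top)$. Then

$$
\det(I+\xi^2D^\top D)\ge\det(I+\xi^2D_1^\top D_1)=\det(I_q+\xi^2D_1D_1^\top)\ge\xi^{2q}V(D).
$$

Expanding the square of the Fourier transform, we obtain

$$
\mathbf E_{g,h}|\hat\varphi_{U,s}(\xi)|^2\le|\xi|^{-q}\iint V(S-S')^{-1/2}\,\nu_{U,s}(dS)\,\nu_{U,s}(dS'). \tag{7}
$$

Under $\mathcal G\times\mathcal G$, Gram–Schmidt orthogonalisation of the rows shows that $V(S-S')$ is $2^q$ times a product of independent variables $\chi_j^2$, $j=2q+1,\dots,3q$. For these $j$,

$$
\mathbf E(\chi_j^2)^{-q}=\frac1{(j-2)(j-4)\cdots(j-2q)}\le1 .
$$

Thus $\iint V^{-q}\,d\nu_{U,s}\,d\nu_{U,s}\le e^{2H}$. Write $|\nu_{U,s}|$ for the total mass of $\nu_{U,s}$. By Hölder's inequality with exponent $2q$, the double integral in (7) is at most $e^{H/q}|\nu_{U,s}|^{2-1/q}$.

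The transform of $\varphi^\sharp_{U,s}$ vanishes on $[-R,R]$ and is bounded in modulus by $|\hat\varphi_{U,s}|$ elsewhere. Plancherel's theorem gives

$$
\mathbf E_{g,h}\|\varphi^\sharp_{U,s}\|_2^2\le e^{H/q}|\nu_{U,s}|^{2-1/q}R^{1-q}.
$$

The $2^{wN}$ masses $|\nu_{U,s}|$ sum to at most 1, so by concavity $\sum_s|\nu_{U,s}|^{1-1/(2q)}\le2^{wN/(2q)}$. Consequently

$$
\sum_s\mathbf E_{g,h}\|\varphi^\sharp_{U,s}\|_2\le e^{(wN+H)/(2q)}R^{-(q-1)/2}.
$$

The integrand in (6) vanishes for $|z|>30b$. By the Cauchy–Schwarz inequality, the high frequencies contribute at most $2\sqrt{60b}/\pi_0$ times the last bound. Together with Steps 1 and 3, this proves (4). □

## 5 The Lower Bound

### The Hard Problems

We place two thirds of the objects very close to a subspace and the remaining third slightly further from it. Labels of the second kind are much less predictable. To tell the two kinds apart from kernel values, a machine must detect a small shift in a bilinear form.

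Put

$$
q=\lfloor l/3000\rfloor,\quad b=3q,\quad n=2b+1000l,\quad
\eta=\Bigl(\frac a{400F(1)}\Bigr)^{1/4},\quad\varepsilon=a^{1.8\gamma}.
$$

We take $l$ so large that $b\ge1000$ and $\eta^2\le1/3$. For a $b\times b$ matrix $S$ with $\|S\|\le3\sqrt b$, let

$$
\Gamma=\begin{pmatrix}I&S/(6\sqrt b)\\ S^\top/(6\sqrt b)&I\end{pmatrix}.
$$

Its eigenvalues lie in $[1/2,3/2]$.

To generate an object of the problem $\mu_S$, draw independently

- a vector $u=(g,h)\sim\mathcal N(0,I_{2b})$;
- a type $\tau\in\{0,1\}$ with $\mathbf P\{\tau=1\}=1/3$;
- an index $j$, uniform on $\{1,\dots,1000l\}$.

Define

$$
Q=\frac{u^\top\Gamma u}{4b}=\frac{\|u\|^2}{4b}+\frac{g^\top Sh}{12b^{3/2}},\qquad
t=\eta^2\left\lceil\frac{Q+\varepsilon\tau}{\eta^2}\right\rceil. \tag{8}
$$

The object is

$$
x=(x',x'')=\eta\left(\frac{\Gamma^{1/2}u}{2\sqrt b},\ \sqrt{t-Q}\;\mathbf e_j\right)\in\mathbb R^{2b}\times\mathbb R^{1000l},
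$$

where $\mathbf e_j$ is the $j$th basis vector. Its squared norm is $\eta^2t$. If this exceeds 1, we replace $x$ by $0$.

By Chebyshev's inequality, $\|u\|^2\le4b$ with probability at least $1-1/b$. In that case $Q\le3/2$ and $t\le3$, so there is no replacement.

**Proposition 4.** *For large $l$, every problem $\mu_S$ is easy.*

*Proof.* Call an object *flat* if $\tau=0$ and $\|u\|^2\le4b$. A flat object has $\|x\|^2\le2\eta^2$ and $\|x''\|^2\le\eta^4$.

Write $K=K_1+K_2$, where $K_1(x,\tilde x)=\rho(x)\rho(\tilde x)(c_0+c_1x'\cdot\tilde x')$. Both kernels are positive semidefinite, and $K_1$ has rank at most $2b+1$. For flat $x$,

$$
K_2(x,x)\le c_1\eta^4+(2\eta^2)^2\sum_{r\ge2}c_r\le4F(1)\eta^4=a/100 .
$$

Take $m+1$ independent objects, where $m=\lceil l/2\rceil$, and let $G$ be the Gram matrix of the flat ones. By Weyl's inequalities, the eigenvalues of $G$ other than the $2b+1$ largest sum to at most $(m+1)a/100$. Hence

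$$
\operatorname{tr}G(G+aI)^{-1}\le2b+1+(m+1)/100 .
$$

The $i$th diagonal entry of $G(G+aI)^{-1}$ is $1-a/v^{(i)}\ge0$, where $v^{(i)}$ is the variance of $y_i$ given the labels of the other flat objects. This entry exceeds $1/2$ when $v^{(i)}>2a$. So the number of flat objects with $v^{(i)}>2a$ is at most $4b+2+(m+1)/50\le0.03(m+1)$.

Conditioning on the remaining labels can only reduce the variances. By symmetry among the $m+1$ objects,

$$
\mathbf P\{v_m(x_{l+1})\le2a\}\ge\tfrac23(1-1/b)-0.03\ge0.6 .\qquad\square
$$

### From Predictive Regions to a Tester

Draw $S$ from $\mathcal G$ conditioned on $\|S\|\le3\sqrt b$. A standard Gaussian $b\times b$ matrix has expected norm at most $2\sqrt b$ (Vershynin, 2018, Theorem 7.3.1), so the conditioning event has probability at least $1/3$.

Put $\Delta=12b^{3/2}\varepsilon$, and call a region *narrow* if its width is at most $a^{1/4+\gamma}$.

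**Proposition 5.** *Let $l$ be large. Suppose a valid $(M,w,T)$-machine outputs a narrow region with probability at least $0.45$ on every $\mu_S$. Then there are side information satisfying (3) with $J=O(l^2+lL)$ and a tester reading at most $T$ cells of the machine's table such that $A(0)-A(\Delta)\ge0.2$.*

*Proof.* Run the machine on $\mu_S$ with $S$ random. Symbols without a subscript refer to the test object.

*The side information.* Let $Y$ consist of the seed and the pairs $(\Gamma u_i,t_i)$, $i\le l$. The test variables $g,h,\tau$ are independent of $(S,Y,\text{table})$. In terms of mutual information,

$$
\mathbf E\,\mathrm{KL}(\mathrm{law}(S\mid Y)\,\|\,\mathcal G)=\mathrm{KL}(\mathrm{law}(S)\,\|\,\mathcal G)+I(S;Y)\le\ln3+I(S;Y).
$$

Given $S$, the vectors $\Gamma u_i$ are independent with law $\mathcal N(0,\Gamma^2)$. Since $s^2-1-2\ln s\le1$ on $[1/2,3/2]$, this law has relative entropy at most $b$ from $\mathcal N(0,I_{2b})$. So these vectors contribute at most $lb$ to $I(S;Y)$.

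Each $t_i/\eta^2$ is a nonnegative integer, and its mean is at most $2/\eta^2$ because $\mathbf EQ=1/2$. Comparison with the geometric distribution bounds its entropy by $1+\ln(1+2/\eta^2)=O(L)$. The seed is independent of everything else in $Y$ and of $S$. By the chain rule we may take $J=O(l^2+lL)$.

*The tester.* When $z=g^\top Sh+\Delta\tau$, equation (8) gives

$$
Q+\varepsilon\tau=\frac{\|u\|^2}{4b}+\frac z{12b^{3/2}}.
$$

So $(g,h,z)$ determines $t$. The tester therefore knows the norms of all the objects, and knows which were replaced by $0$.

Call the test object *fresh* if $j\notin\{j_1,\dots,j_l\}$. This has probability at least $0.999$ and is independent of $\tau$. For a fresh object,

$$
x\cdot x_i=\eta^2\,u\cdot\Gamma u_i/(4b),
$$

unless one of the two objects was replaced by $0$.

The tester computes the kernel values as if the test object were fresh, runs the deduction step, and accepts if the region is narrow. It rejects any input that gives $t<0$. The simulation is exact for fresh objects, so

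$$
|A(0)-\mathbf P\{\text{narrow}\mid\tau=0\}|\le0.001,\qquad
|A(\Delta)-\mathbf P\{\text{narrow}\mid\tau=1\}|\le0.001. \tag{9}
$$

*Its advantage.* Given $\tau=1$, with probability at least $0.998$ the test object is fresh and has $\|u\|^2\le4b$. Suppose this happens. Let $\theta$ be the entry of $\theta_1$ in (2) that multiplies the $j$th coordinate of $x''$.

All training objects vanish in this coordinate, so neither the training labels nor the region depend on $\theta$. In the test label, $\theta$ has coefficient

$$
\rho(x)\sqrt{c_1}\,\eta\sqrt{t-Q}\ \ge\ e^{-1/2}\eta\sqrt\varepsilon .
$$

Given all the underlying random variables except $\theta$, the test label thus has density at most $1/(\eta\sqrt\varepsilon)$. A narrow region covers it with probability at most

$$
\frac{a^{1/4+\gamma}}{\eta\sqrt\varepsilon}=O(a^{0.1\gamma})=O(l^{-0.1}),
$$

which is below $0.001$ for large $l$.

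The examples are i.i.d. given $S$ and $f$, so validity gives $\mathbf P\{\text{miss}\mid\tau=1\}\le3\delta\le0.3$. It follows that $\mathbf P\{\text{narrow}\mid\tau=1\}\le0.303$. Since $\mathbf P\{\text{narrow}\}\ge0.45$,

$$
\mathbf P\{\text{narrow}\mid\tau=0\}\ge\tfrac32(0.45-0.101)>0.52 .
$$

The claim now follows from (9). □

### The Cost of Tight Regions

**Theorem 1.** *Fix the RBF or a polynomial kernel, $\delta\in(0,0.1]$ and $\gamma\in(0,1/4)$. There are $c>0$ and $l_0$ such that the following holds for all $l\ge l_0$ and $0<a\le l^{-1/\gamma}$. The problems $\mu_S$ are easy, and TCM has median width $O(\sqrt a)$ on each of them. Every valid $(M,w,T)$-machine with median width at most $a^{1/4+\gamma}$ on each of them satisfies*

$$
T\ \ge\ c\,\min\left\{\frac{lL}{\ln\bigl(2+Mw/(l^2L)\bigr)},\ \frac{l^2L}{w}\right\},\qquad L=\ln(1/a).
$$

*Proof.* The first assertion follows from Propositions 4 and 1.

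For the second, apply Proposition 3 to the tester of Proposition 5, with $R=a^{-\gamma/5}$. Since $a^\gamma\le1/l$,

$$
R\Delta=12b^{3/2}a^{1.6\gamma}\le12\,l^{-0.1}.
$$

For large $l$, the last term of (4) must therefore be at least $0.1$. Taking logarithms and using $J=O(l^2+lL)$ gives

$$
\frac{(q-1)\gamma L}{10}\le T\ln\frac{eM}N+\frac{wN}{2q}+O(l+L).
$$

Here $q$ is of order $l$, and $l+L=o(lL)$ because $L\ge\ln l$. So there is a constant $c'>0$ such that

$$
T\ln\frac{eM}N+\frac{wN}l\ \ge\ c'lL\qquad\text{for every integer }N\in[T,M]. \tag{10}
$$

Put $N_0=c'l^2L/(2w)$. If $T\ge N_0$, we are done. Otherwise take $N=\min\{M,\lfloor N_0\rfloor\}$, which lies in $[T,M]$. Then

$$
\frac{wN}l\le\frac{c'lL}2,\qquad \frac MN\le\max\Bigl\{1,\frac{4Mw}{c'l^2L}\Bigr\}.
$$

Substituting these into (10) gives $T\ge c\,lL/\ln(2+Mw/(l^2L))$ for a suitable $c>0$. □

With $w=O(L)$, the word length used in Proposition 2, the theorem gives the following.

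| Number of cells | Reads required | The bound is $\Omega(l^2)$ when |
|---|---|---|
| $O(l^2)$ | $\Omega(l\min\{l,L\})$ | $a\le e^{-l}$ |
| $l^{O(1)}$ | $\Omega(l\min\{l,L/\ln l\})$ | $a\le l^{-l}$ |

In the ranges of the last column, Proposition 2 matches the lower bound up to a constant factor. With $O(l^2)$ cells the bound is superlinear throughout: it is $\Omega(l\ln l)$ already at $a=l^{-1/\gamma}$.

The theorem also holds, with a smaller $c$, if $T$ only bounds the *expected* number of reads on each $\mu_S$. Stop the deduction step when it asks for more than $20T$ cells, and output $\mathbb R$. This preserves validity and leaves a probability of at least $0.45$ of a narrow region, which is all that Proposition 5 needs.

## 6 Conclusions

For dual-form machines that must work in every dimension, the loss of tightness that accompanies the speed of ICM cannot be removed at low noise. For small $\gamma$, a machine below the bound (1) has, on some easy problem, a median width of nearly the square root of the $O(\sqrt a)$ attained by TCM. No strangeness measure, division of the training set, or amount of preprocessing avoids this. With polynomially many cells of $O(\log(1/a))$ bits and $a\le l^{-l}$, the quadratic cost of consulting the inverse Gram matrix is optimal.

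The result has three limits.

- **Dual form is essential to our examples.** A machine shown the coordinates of $x$ could inspect $x''$ directly.
- **The bound is on the work done after the kernel values have been computed.** For ICM and TCM this work does not depend on the number of attributes. Our examples have of order $l$ attributes, and we make no claim about low dimensions.
- **The result is asymptotic and concerns small noise.** The constants have not been optimised. When $a$ is only polynomially small and $O(l^2)$ cells of $O(\log l)$ bits are available, the optimal number of reads lies between the orders $l\ln l$ and $l^2$, and we leave its exact order open.
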